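\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\LVI}{\mathcal{L}_{\mathrm{VI}}}

\title{A Short Proof of the Bias Theorem\\ for the Variational R\'enyi Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Turner proved that the expected Monte Carlo approximation of the
\emph{variational R\'enyi (VR) bound} is monotone in the sample size $K$,
converges to the exact bound, and is continuous and monotone in the order
$\alpha$. We derive all of these statements, under the original assumptions,
from one elementary fact: an exponential mean is a continuous, non-decreasing
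function of its order. An integral formula for the bias shows that $-1/K$,
like $1-\alpha$, acts as such an order. The proof uses only Fubini's theorem
and dominated convergence. It needs no law of large numbers, no averaging over
subsamples, and no separate argument for $\alpha>1$.
\end{abstract}

\section{Introduction}

Many objectives in approximate inference are logarithms of intractable
expectations. Replacing the expectation by an average of $K$ samples makes
them computable, but also biased. The main theorem of Li and Turner
\cite[Theorem~2]{li} describes this bias for the VR bound, whose Monte Carlo
(MC) approximations include the objectives of variational inference (VI) and
of the importance weighted auto-encoder \cite{burda}.

Existing proofs treat the three parts of that theorem as three problems.
First, monotonicity in $K$ is obtained by averaging over subsamples and
applying Jensen's inequality \cite{zuckerman,burda,li}; see \cite{mattei} for
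the history and extensions. Second, convergence is obtained from the strong
law of large numbers, followed by an exchange of limit and expectation. It has
been stated for bounded weights \cite{burda,daudel} and under uniform
integrability \cite{maddison}, while Li and Turner make the exchange using
Fatou's lemma and a comparison with the VI estimate. Third, the dependence on
$\alpha$ is handled by adapting arguments for R\'enyi divergences
\cite{vanerven}.

We show that the first two problems are instances of the third. The link is
Frullani's integral for the logarithm, whose use for sums of independent
variables is developed by Merhav and Sason \cite{merhav}. The paper provides:
\begin{itemize}
\item A self-contained proof of the full theorem from a single proposition on
exponential means. Its monotonicity statement gives both monotonicity claims,
and its continuity statement gives both continuity in $\alpha$ and convergence
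in $K$.
\item Short derivations of two companion results of \cite{li}, on the exact
bound and on the order at which the approximation crosses the log-likelihood.
\end{itemize}

\section{Background}

This section introduces exponential means and writes the VR bound in terms of
them.

\subsection{Exponential means}

The \emph{exponential mean of order $t$} of a real random variable $X$ is
\[
M_t(X)=\frac1t\log\E[e^{tX}]\quad(t\ne0),\qquad M_0(X)=\E[X].
\]
The next proposition is the classical theorem on power means \cite{hlp},
applied to $e^X$. We prove it in Appendix~\ref{app:prop}, so that no part of
the argument rests on a citation.

\begin{prop}\label{prop}
If $a<b$ and both $M_a(X)$ and $M_b(X)$ are finite, then $t\mapsto M_t(X)$ is
finite, \textbf{continuous} and \textbf{non-decreasing} on $[a,b]$. It is
strictly increasing unless $X$ is almost surely constant.
\end{prop}

\subsection{Variational R\'enyi bound}

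Let $p(h,x)$ be a latent variable model and fix an observation $x$ with
$0<p(x)<\infty$. Draw $h_1,h_2,\dots$ independently from an approximate
posterior $q(h|x)$, and put $w_k=p(h_k,x)/q(h_k|x)$ and $w=w_1$. For real
$\alpha\ne1$, the VR bound and its MC approximation are
\[
\cL_\alpha=\frac1{1-\alpha}\log\E[w^{1-\alpha}],\qquad
\hL_{\alpha,K}=\frac1{1-\alpha}\log\frac1K\sum_{k=1}^K w_k^{1-\alpha}.
\]
At $\alpha=1$ they are $\cL_1=\LVI=\E[\log w]$ and
$\hL_{1,K}=\frac1K\sum_k\log w_k$. For positive weights, both quantities are
exponential means of order $1-\alpha$ of the log-weight: the first under $q$,
and the second under the empirical distribution of the sample.

\section{Bias of the Monte Carlo approximation}

This section states the theorem and its consequences, and compares our
argument with earlier ones. Complete proofs are in the appendix.

\subsection{The sample size as an order}

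\begin{theorem}[{\cite[Theorem~2]{li}}]\label{thm}
Consider the pairs $\alpha\in\mathbb R$, $K\ge1$ for which
\begin{equation}\label{eq:ass}
\E\big[|\hL_{\alpha,K}|\big]<\infty\quad\text{and}\quad|\cL_\alpha|<\infty .
\end{equation}
Over these pairs:
\begin{enumerate}
\item[1)] $K\mapsto\E[\hL_{\alpha,K}]$ is \textbf{non-decreasing} if
$\alpha\le1$ and \textbf{non-increasing} if $\alpha\ge1$;
\item[2)] its limit as $K\to\infty$ is $\cL_\alpha$;
\item[3)] $\alpha\mapsto\E[\hL_{\alpha,K}]$ is \textbf{continuous} and
\textbf{non-increasing}.
\end{enumerate}
\end{theorem}

Part 3) is Proposition~\ref{prop} for the empirical distribution, averaged
over the sample. For the other two parts, let $\alpha\ne1$ and
$Y=w^{1-\alpha}$. Frullani's integral gives
\begin{equation}\label{eq:bias}
(1-\alpha)\big(\cL_\alpha-\E[\hL_{\alpha,K}]\big)
=\int_0^\infty\Big(e^{-sM_{-s/K}(Y)}-e^{-sM_0(Y)}\Big)\frac{ds}{s}.
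\end{equation}
The sample size appears on the right only in the order $-s/K$, which increases
to $0$. By Proposition~\ref{prop} the integrand therefore decreases to zero,
and this gives 1) and 2) together.

\subsection{Consequences}

The same proposition describes the exact bound.

\begin{corollary}[{\cite[Theorem~1]{li}}]\label{cor:exact}
The function $\alpha\mapsto\cL_\alpha$ is continuous and non-increasing where
it is finite. Whenever $\alpha_-<0<\alpha_+<1$,
\[
\LVI=\lim_{\alpha\uparrow1}\cL_\alpha\le\cL_{\alpha_+}\le\cL_0\le\cL_{\alpha_-}.
\]
Moreover, $\cL_0=\log p(x)$ exactly when the posterior gives no mass to
$\{h:q(h|x)=0\}$.
\end{corollary}

Theorem~\ref{thm} in turn locates the orders at which the approximation
over-estimates the log-likelihood. As in the proof in \cite{li}, we exclude
the case where $q$ is the exact posterior, since every estimate then equals
$\log p(x)$.

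\begin{corollary}[{\cite[Corollary~1]{li}}]\label{cor:cross}
Suppose that $\E[|\log w|]<\infty$, that $\cL_0=\log p(x)$, and that $q$ is not
the posterior. Then
\[
\{\alpha:\E[\hL_{\alpha,K}]>\log p(x)\}=(-\infty,\alpha_K),
\]
where $-\infty=\alpha_1\le\alpha_2\le\dots\le0$ and $\alpha_K\to0$. If
$\alpha_K$ is finite, then $\E[\hL_{\alpha_K,K}]=\log p(x)$. Otherwise
$\E[\hL_{\alpha,K}]<\log p(x)$ for every $\alpha$.
\end{corollary}

\subsection{Connections to existing proofs}

Table~\ref{tab} compares our proof with that of \cite{li}, the simplest
earlier proof of the whole statement that we know. The main saving is in
part~2). The strong law under a first moment assumption is by far the deepest
input to the earlier proof, and it is no longer needed. Neither are the
separate upper and lower estimates of the limit. One could also obtain 1) and
2) from the reverse martingale of sample means, but that moves the work into
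the martingale convergence theorem and the identification of its limit.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm}. Both also use
dominated convergence.}
\label{tab}
\smallskip
\begin{tabular}{p{0.2\linewidth}p{0.42\linewidth}p{0.28\linewidth}}
\toprule
Claim & Li and Turner \cite{li} & This paper\\
\midrule
Monotone in $K$ & Random subsamples, Jensen's inequality
 & $M_t$ is monotone, via \eqref{eq:bias}\\[2pt]
Limit in $K$ & Jensen's inequality for the upper limit; strong law, comparison
 with $\hL_{1,K}$ and Fatou's lemma for the lower limit; reversed for
 $\alpha>1$
 & $M_t$ is continuous, via \eqref{eq:bias}\\[2pt]
Monotone in $\alpha$ & Jensen's inequality, in convex and concave cases
 & $M_t$ is monotone\\[2pt]
Continuous in $\alpha$ & Pointwise limits, with special orders treated
 separately
 & $M_t$ is continuous\\
\bottomrule
\end{tabular}
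\end{table}

The individual tools are known. Up to normalisation, \eqref{eq:bias} is the
formula for the expected logarithm of a sum in \cite[Eqs.~(16), (18)]{merhav},
where earlier uses in physics are recorded. The pointwise limit of its
integrand is the first step of the transform proof of the weak law of large
numbers \cite[Chapter~XIII]{feller}; the continuity theorem that completes
that proof is not needed here. Daudel and Roueff \cite[Appendix~B]{roueff} use
Laplace transforms of the weights in their asymptotic analysis of importance
weighted VI. Our proof of Proposition~\ref{prop} combines the Box--Cox family
\cite{box} with the zero-utility description of the exponential mean
\cite{gerber}. What we add, and have not found elsewhere, is the reduction of
the whole theorem to this one proposition.

Our argument uses the independence assumed in \cite{li}. The subsample proof
of part~1) keeps the advantage that it extends to exchangeable weights
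\cite{mattei}.

\section{Examples}

\subsection{Exponential weights}

Take $\alpha=0$ and let $w$ be exponential with mean one. Then
\eqref{eq:bias} reads
\[
\cL_0-\E[\hL_{0,K}]=\int_0^\infty\Big((1+s/K)^{-K}-e^{-s}\Big)\frac{ds}{s}.
\]
Here parts 1) and 2) reduce to the familiar limit $(1+s/K)^K\uparrow e^s$.

\subsection{An infinite VI bound}

Let $q$ be uniform on $(0,1)$ and let $p(h,x)=e^{-1/h}$, so that
$\LVI=-\infty$. For $\alpha<1$ the bound $\cL_\alpha$ is finite. The estimate
$\hL_{\alpha,K}$ is within $(\log K)/(1-\alpha)$ of $-1/\max_{k\le K}h_k$,
whose mean is $-K/(K-1)$ when $K\ge2$. Thus \eqref{eq:ass} holds for all
$K\ge2$ and our proof applies unchanged. A comparison with $\hL_{1,K}$ is
unavailable, because that variable is not integrable for any $K$.

\section{Conclusion}

Both parameters of the MC approximation to the VR bound enter through the
order of an exponential mean. The bias theorem of Li and Turner therefore
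follows from the monotonicity and continuity of that mean. Formula
\eqref{eq:bias} also turns finer questions about the bias into questions about
the single function $t\mapsto M_t(w^{1-\alpha})$, which may be useful when
choosing $\alpha$ and $K$ together.

\appendix
\section*{Appendix}

Section~\ref{app:main} is the entire proof of Theorem~\ref{thm}.
Section~\ref{app:cor} derives the corollaries, which that proof does not use.

\section{Proof of the main result}\label{app:main}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
Let $u_t(z)=\int_0^z e^{tv}\,dv$, which is $(e^{tz}-1)/t$ for $t\ne0$ and $z$
for $t=0$. It has the sign of $z$. It is continuous in $t$, and strictly
increasing in $t$ when $z\ne0$, because
$\partial_tu_t(z)=\int_0^z ve^{tv}\,dv>0$.

Write $M_t=M_t(X)$. For any real $c$, the variable $u_t(X-c)$ is integrable
exactly when $M_t$ is finite, and then
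\[
F_c(t):=\E[u_t(X-c)]=u_t(M_t-c)
\]
has the sign of $M_t-c$. Since $u_a\le u_t\le u_b$, the function $F_c$ is
finite on $[a,b]$, and it is continuous there by dominated convergence.

For every $c$, the sets $\{t:M_t>c\}=\{F_c>0\}$ and $\{t:M_t<c\}=\{F_c<0\}$
are therefore open in $[a,b]$, so $M_t$ is continuous. For $r<t$, taking
$c=M_r$ gives $F_c(t)\ge F_c(r)=0$. Hence $M_t\ge M_r$, strictly unless $X=c$
almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
By \eqref{eq:ass} the weights are almost surely positive. Otherwise all $K$ of
them would vanish with positive probability, giving $\hL_{\alpha,K}=-\infty$.

\medskip\noindent 1) and 2).
For $\alpha=1$ we have $\E[\hL_{1,K}]=\cL_1$ for every $K$. For $\alpha\ne1$,
put $Y=w^{1-\alpha}$, $m=\E[Y]\in(0,\infty)$ and
$\bar Y_K=\frac1K\sum_{k\le K}w_k^{1-\alpha}$, so that
\[
(1-\alpha)(\cL_\alpha-\hL_{\alpha,K})=\log(m/\bar Y_K).
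\]
Let \eqref{eq:ass} hold at $K_0$. It then holds for all $K\ge K_0$, since
$\log(K_0\bar Y_{K_0}/K)\le\log\bar Y_K\le\bar Y_K$.

For $y>0$ we have Frullani's integral
\[
\log\frac my=\int_y^m\!\!\int_0^\infty e^{-sv}\,ds\,dv
=\int_0^\infty\big(e^{-sy}-e^{-sm}\big)\frac{ds}{s}.
\]
The last integrand has constant sign, so its absolute value integrates to
$|\log(m/y)|$. By \eqref{eq:ass} and Fubini's theorem, we may thus set
$y=\bar Y_K$ and take expectations inside the integral. This gives
\eqref{eq:bias}, because $m=M_0(Y)$ and, by independence,
\[
\E[e^{-s\bar Y_K}]=\big(\E[e^{-sY/K}]\big)^K=e^{-sM_{-s/K}(Y)}.
\]
As $Y>0$, the mean $M_{-s}(Y)$ is finite, and Proposition~\ref{prop} on
$[-s,0]$ gives $M_{-s/K}(Y)\uparrow M_0(Y)$. So the integrand of
\eqref{eq:bias} decreases to $0$ as $K$ grows. It is integrable at $K=K_0$,
hence the integral also decreases to $0$, by dominated convergence. Dividing
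by $1-\alpha$ proves 1) and 2).

\medskip\noindent 3)
For a fixed sample, $\hL_{\alpha,K}=M_{1-\alpha}(\log w_J)$, where $J$ is
uniform on $\{1,\dots,K\}$. By Proposition~\ref{prop} this is continuous and
non-increasing in $\alpha$. If \eqref{eq:ass} holds at $\alpha'<\alpha''$,
then for $\alpha\in[\alpha',\alpha'']$ it lies between the integrable
variables $\hL_{\alpha'',K}$ and $\hL_{\alpha',K}$. Its expectation is
therefore non-increasing on $[\alpha',\alpha'']$, and continuous there by
dominated convergence.
\end{proof}

The proof applies to any i.i.d.\ positive weights, and part 3) does not use
the finiteness of $\cL_\alpha$.

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
The last claim follows from $\E[w]=\int_{q>0}p(h,x)\,dh$. Let
$\rho=\Pr(w>0)$. If $\rho=0$, all the bounds are $-\infty$ and the other
claims are trivial. Otherwise let $X$ be $\log w$ conditioned on $w>0$. Then
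\[
\cL_\alpha=\frac{\log\rho}{1-\alpha}+M_{1-\alpha}(X)\qquad(\alpha<1),
\]
which is finite for $0\le\alpha<1$ and is never $-\infty$. For $\alpha\ge1$ we
have $\cL_\alpha=M_{1-\alpha}(X)$ if $\rho=1$, and $\cL_\alpha=-\infty$ if
$\rho<1$.

Proposition~\ref{prop} now gives every claim except the limit at $1$ when
$\LVI=-\infty$. If $\rho<1$, that limit follows from
$(\log\rho)/(1-\alpha)\to-\infty$ and $M_{1-\alpha}(X)\le M_1(X)$. If
$\rho=1$, monotone convergence gives $F_c(t)\downarrow\E[X]-c=-\infty$ as
$t\downarrow0$, with $F_c$ as in Section~\ref{app:prop}. So for every $c$ we
have $M_t(X)<c$ for small $t>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cross}}

\begin{proof}
Write $\ell_K(\alpha)=\E[\hL_{\alpha,K}]$. Since
$|\hL_{\alpha,K}|\le\sum_{k\le K}|\log w_k|$, part 3) shows that $\ell_K$ is
finite, continuous and non-increasing on $\mathbb R$. The weight $w$ is not
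almost surely constant, as $q$ is not the posterior. The strict part of
Proposition~\ref{prop} then shows that $\ell_1\equiv\LVI<\cL_0$, that $\ell_K$
is strictly decreasing for $K\ge2$, and that $\cL_\alpha>\cL_0$ for
$\alpha<0$.

For $\alpha\le0$, Theorem~\ref{thm} gives $\ell_K(\alpha)\uparrow\cL_\alpha$.
This remains true when $\cL_\alpha=+\infty$: apply the theorem to the weights
$\min(w_k,n)$, let $n\to\infty$ by monotone convergence, and exchange the
suprema over $n$ and $K$.

In particular $\ell_K(0)\le\cL_0$, so $\{\ell_K>\cL_0\}=(-\infty,\alpha_K)$
for some $\alpha_K\in[-\infty,0]$. These sets increase with $K$, the first is
empty, and their union is $(-\infty,0)$. This proves the claims about the
sequence $(\alpha_K)$. If $\alpha_K$ is finite, continuity gives
$\ell_K(\alpha_K)=\cL_0$. Otherwise $\ell_K\le\cL_0$ everywhere. Equality is
then excluded by strict monotonicity when $K\ge2$, and by $\LVI<\cL_0$ when
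$K=1$.
\end{proof}

\end{document}
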